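# The Price of Unordered Communication in Distributed Online Submodular Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much simultaneous greedy coordination loses when the agents have as many links as in Sequential Greedy, but the links follow no order. We study the Optimistic Distributed Online Greedy (O-DOG) algorithm on networks where, of any two agents, at least one hears the other. For submodular objectives of curvature $\kappa$, the worst-case ratio is $1-\kappa$, which is already guaranteed without communication. For 2nd-order submodular objectives, we prove it is exactly $\min\{1/(1+\kappa),\,(2-2\kappa)/(2-\kappa)\}$. Thus, the centralized guarantee survives on all such networks if and only if $\kappa\le 1/2$. Higher orders of submodularity help exponentially: for $n$ agents and $k$-alternating objectives, the ratio is $\min\{1,\,2^k(1-\kappa+(\ln n)/n)\}$ up to factors polynomial in $k$. The guarantees follow from a chain rule over tournaments, and hold for tracking regret on time-varying networks. The matching hard instances are static and apply whatever predictions the agents use.

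## I. Introduction

Multi-robot tasks such as target tracking ask a team $\mathcal N$ of $n$ agents to solve, at every time step $t$,

$$\max_{a_{i,t}\in\mathcal V_i,\ \forall i\in\mathcal N} f_t(\{a_{i,t}\}_{i\in\mathcal N}), \tag{1}$$

where $\mathcal V_i$ is agent $i$'s action set and $f_t$ is non-decreasing and submodular. Sequential Greedy [3] orders the agents and lets each hear all its predecessors. With these $n(n-1)/2$ one-way links, it achieves the ratio $1/(1+\kappa)$, where $\kappa$ is the curvature [4].

The O-DOG algorithm of Sharma, Navsalkar, Xu, and Tzoumas [1], which extends [2], reaches the same ratio with no ordering. However, that result uses all $n(n-1)$ links. On networks between complete and empty, the analysis assumes 2nd-order submodularity and charges each agent for its overlap with every agent it does not hear.

We ask what happens if we keep one link per pair, as in Sequential Greedy, and drop only the order. The network is then an arbitrary *tournament*. This occurs, for example, when each pair shares a channel that carries one direction per time step. *Does the guarantee come from the links or from their order, and how does the answer depend on the order of submodularity?*

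To our knowledge, earlier work settles only special cases. The limited-information greedy bounds of [5], [6] concern acyclic networks. The equilibrium bound of [7, Theorem 2] allows cycles but counts only two-way links, so it gives $1/(n+1)$ on a tournament. The bounds of [1], [2], [9] depend on the overlaps of the actions played. Inserting the worst-case overlap in [1, Theorem 2] gives only $1-\kappa$. The closest result is by Singh and Brown [8, Theorem 4]: in *set cover* games, pure equilibria of marginal-gain utilities achieve $1/2$ whenever every pair is linked in some direction. Between submodular and coverage functions lies Choquet's hierarchy of $k$-alternating functions [10], [11]. Its third level has been used in online covering [13], and a related hierarchy appears in index coding [12].

We answer the question across this hierarchy. First, we bound O-DOG's tracking regret on every tournament with no overlap term (Theorem 1). The bound extends the ratio of [8] from set cover to all objectives of order $k\ge\log_2 n+1$. Second, we prove that its dependence on the curvature is exact for submodular and 2nd-order submodular objectives (Theorem 2). Third, we prove that it is tight for all $n$, $k$, and $\kappa$, up to factors polynomial in $k$ (Theorem 3). Particularly, without a curvature bound, order $(1+o(1))\log_2 n$ is necessary and sufficient for a constant ratio.

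## II. Distributed Online Submodular Coordination without an Ordering

We use the following notation:

- $\mathcal V$ is the disjoint union of the finite sets $\mathcal V_i$;
- $f(v\mid X)=\Delta_vf(X)\triangleq f(X\cup\{v\})-f(X)$, and $\Delta_S\triangleq\prod_{v\in S}\Delta_v$;
- $\mathcal A_t\triangleq\{a_{i,t}\}_{i\in\mathcal N}$, and $\mathcal A_{J,t}\triangleq\{a_{j,t}\}_{j\in J}$ for $J\subseteq\mathcal N$;
- $\mathcal A^{\rm OPT}_t=\{a_{i,t}^{\rm OPT}\}_{i\in\mathcal N}$ is a maximizer of (1), with ties broken by a fixed rule;
- $\mathrm{ALG}_T\triangleq\mathbb E\sum_{t=1}^Tf_t(\mathcal A_t)$ and $\mathrm{OPT}_T\triangleq\mathbb E\sum_{t=1}^Tf_t(\mathcal A_t^{\rm OPT})$.

**Communication network.** The neighborhood $\mathcal N_{i,t}\subseteq\mathcal N\setminus\{i\}$ contains the agents whose actions reach $i$ within step $t$. This relation need not be transitive, as in the single-exchange experiments of [1]. The network is *linked* if $j\in\mathcal N_{i,t}$ or $i\in\mathcal N_{j,t}$ for all $i\neq j$ and all $t$. It is a *tournament* if exactly one of the two holds. Sequential Greedy uses an acyclic tournament.

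**Environment.** The objective and the network at step $t$ may depend on the past, but not on the agents' random draws at step $t$. The objectives are scaled so that $f_t(v)\le1$ for all $v\in\mathcal V$.

**Definition 1** ($k$-Alternating Set Function [10]). *A function $f$ with $f(\emptyset)=0$ is $k$-alternating, or of order $k$, if*

$$(-1)^{|S|+1}\Delta_Sf(X)\ge0$$

*for all disjoint $S,X$ with $1\le|S|\le k$.*

The case $k=2$ means non-decreasing and submodular. The case $k=3$ adds that $f(v\mid\cdot)$ is supermodular, which is the *2nd-order submodularity* of [1]. Weighted coverage functions have every order. Intuitively, $f(v)-f(v\mid X)$ is the overlap of $v$ with $X$, and it has order $k-1$ in $X$ whenever $f$ has order $k$.

**Definition 2** (Curvature [4]). *$f$ has curvature at most $\kappa\in[0,1]$ if $f(v\mid X)\ge(1-\kappa)f(v)$ whenever $v\notin X$.*

**Problem 1** (Price of Unordered Communication). *Find the worst-case approximation ratio of O-DOG over linked networks of $n$ agents and $k$-alternating objectives of curvature at most $\kappa$.*

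## III. O-DOG and a Chain Rule over Tournaments

We first recall what we need about O-DOG. We then present the inequality that replaces the ordering of the agents.

### A. The O-DOG Algorithm

At step $t$, each agent $i$ independently draws an action from an optimistic fixed-share learner, which uses a prediction $\hat r_t^{(i)}\in[0,1]^{\mathcal V_i}$. The learner then observes the rewards

$$r^{(i)}_t(a)=f_t(a\mid\mathcal A_{\mathcal N_{i,t},t}),\qquad a\in\mathcal V_i. \tag{2}$$

Let $D_i\triangleq\max\{1,\sum_t\|r_t^{(i)}-\hat r_t^{(i)}\|_\infty^2\}\le T$. We import one result, [1, Theorem 1]: on every realization, the distributions played by agent $i$ have regret $\tilde O(\sqrt{(1+P_i)D_i})$ against any action sequence with at most $P_i$ switches.

Let $P_i$ count the switches of $a^{\rm OPT}_{i,t}$. Given the past, $a_{i,t}$ is independent of $r_t^{(i)}$. Hence, by Cauchy–Schwarz,

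$$R(T)\triangleq\mathbb E\sum_{t,i}\big[r_t^{(i)}(a^{\rm OPT}_{i,t})-r_t^{(i)}(a_{i,t})\big]\le\tilde O\Big(\sqrt{\big(n+\mathbb E\textstyle\sum_iP_i\big)\,\mathbb E\sum_iD_i}\Big). \tag{3}$$

Also, each agent has expected regret $o(T)$ against every fixed action, whatever the predictions.

### B. The Chain Rule

For a set function $g$ on the agents of a fixed network, define the *excess*

$$\mathrm{ex}(g)\triangleq\sum_{i\in\mathcal N}g(i\mid\mathcal N_i)-g(\mathcal N).$$

It measures how far the agents' rewards overstate the team's utility. On an acyclic tournament, the sum telescopes and the excess is zero. On a directed triangle with $g(X)=\min\{|X|,2\}$, it is $1$.

For real $m\ge0$, let $\chi(m)$ be the least positive integer such that every tournament on at most $m$ vertices splits into at most $\chi(m)$ acyclic parts. Then $\chi(m)=1$ for $m<3$, and $\chi(m)\le4m/\log_2m$ otherwise (Appendix D).

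**Lemma 1** (Chain Rule over Tournaments). *On every linked network, every $k$-alternating $g$ with $k\ge2$ satisfies*

$$\mathrm{ex}(g)\le2^{2-k}\Big[\sum_{i\in\mathcal N}g(i)-g(\mathcal N)\Big], \tag{4}$$

$$\mathrm{ex}(g)\le\big[\chi(2^{2-k}n)-1\big]\,g(\mathcal N). \tag{5}$$

**Intuition behind Lemma 1.** The bracket in (4) is the excess when nobody communicates. Removing an agent $v$ splits the problem into two: one conditioned on $v$, and one about the overlap with $v$. The second has lost one order, but it involves only the agents that do not hear $v$. For a suitable $v$, they carry at most half of the weight. The proof is in Appendix A.

## IV. Performance Guarantees and Their Tightness

We first bound O-DOG's tracking regret. We then show how far the bound is optimal.

**Theorem 1** (Approximation Performance). *Let every $f_t$ be $k$-alternating, $k\ge2$, with curvature at most $\kappa$. With $1/0=\infty$, let*

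$$\rho\triangleq\max\Big\{1,\ \min\Big\{\frac{2^{2-k}}{1-\kappa},\ \chi(2^{2-k}n)\Big\}\Big\}.$$

- *If the network is **linked**, then*

$$\mathrm{ALG}_T\ge\frac{\mathrm{OPT}_T-R(T)}{1+\kappa\rho}. \tag{6}$$

- *If the network is **arbitrary** and $k\ge3$, take any sets $\mathcal M_{i,t}$ of non-neighbors whose addition makes it linked. Then (6) holds with $R(T)$ increased by*

$$\mathbb E\sum_{t,i}\big[f_t(a_{i,t})-f_t(a_{i,t}\mid\mathcal A_{\mathcal M_{i,t},t})\big].$$

The last term resembles the centralization of information in [1]. That quantity charges every missing link. Here only the pairs with no link in either direction are charged, and each only once.

To state tightness, we make Problem 1 precise.

**Definition 3** (Worst-Case Ratio). *$\alpha^\star(n,k,\kappa)$ is the supremum of all $\alpha$ such that $\mathrm{ALG}_T\ge\alpha\,\mathrm{OPT}_T-o(T)$ on every instance of Problem 1 for which the right side of (3) is $o(T)$.*

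**Theorem 2** (Exact Ratios). *For every $\kappa\in[0,1]$:*

- *For **submodular** objectives, $\inf_n\alpha^\star(n,2,\kappa)=1-\kappa$.*
- *For **2nd-order submodular** objectives,*

$$\inf_n\alpha^\star(n,3,\kappa)=\begin{cases}\dfrac1{1+\kappa},&\kappa\le1/2,\\[2mm]\dfrac{2-2\kappa}{2-\kappa},&\kappa\ge1/2.\end{cases}$$

- *For **every order** $k\ge2$, $\inf_n\alpha^\star(n,k,\kappa)=1/(1+\kappa)$ if $\kappa\le1-2^{2-k}$.*

Thus, 2nd-order submodularity changes what O-DOG achieves. Without it, $n(n-1)/2$ unordered links add nothing to the worst-case guarantee. With it, they are as good as ordered links exactly up to curvature $1/2$.

**Theorem 3** (All Orders and Team Sizes). *For all $n,k\ge2$ and $\kappa\in[0,1]$,*

$$\frac1{64}\min\Big\{1,\ 2^k\Big(1-\kappa+\frac{\ln n}{kn}\Big)\Big\}\le\alpha^\star(n,k,\kappa)\le144\,k\,2^k\Big(1-\kappa+\frac{\lceil16k^2\ln n\rceil}n\Big).$$

Take $\kappa=1$. At every fixed order, the ratio is $\Theta((\log n)/n)$, so the guarantee for set cover [8] extends to no fixed level of the hierarchy. A constant ratio requires $k\ge\log_2n-O(\log\log n)$. Conversely, $k\ge\log_2n+1$ gives $\rho=1$ in Theorem 1, and hence the ratio $1/2$.

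The hard instances for Theorems 2 and 3 have a static objective, a static network, and two actions per agent. They apply to every learner with sublinear regret for the rewards (2), so better predictions cannot remove the loss. They make no claim about algorithms that use other rewards. The instances with ratio below $1/(1+\kappa)$ are built on uniformly random tournaments. The proofs are in Appendices B–D.

## V. Application to Multi-Target Tracking

Table I evaluates the bounds. We report no simulations.

**Table I.** Worst-case ratio over linked networks of all sizes.

| Objective | $\kappa=0.25$ | $\kappa=0.5$ | $\kappa=0.75$ | $\kappa=0.9$ |
|---|---|---|---|---|
| Submodular | 0.750 | 0.500 | 0.250 | 0.100 |
| 2nd-order submodular | 0.800 | 0.667 | 0.400 | 0.182 |
| Order $k\ge6$ | 0.800 | 0.667 | 0.571 | 0.526 |

The tracking objective of [1] is a sum, over the targets, of terms

$$d-\Big(\frac1d+\sum_{a\in\mathcal A}w_a\Big)^{-1}=\int_0^\infty e^{-u/d}\Big(1-\prod_{a\in\mathcal A}e^{-uw_a}\Big)du,$$

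where $d>0$ and $w_a\ge0$. Applying $(-1)^{|S|+1}\Delta_S$ to the last bracket gives $\prod_{a\in S}(1-e^{-uw_a})\prod_{a\in\mathcal A}e^{-uw_a}\ge0$. So this objective has every order, and (6) holds with $\rho=1$.

For example, place the robots on a logical ring and let each hear the $\lfloor n/2\rfloor$ robots before it. O-DOG then keeps the guarantee $1/(1+\kappa)$ with 10 rather than 19 neighbors in a team of 20, and with 25 rather than 49 in a team of 50.

## VI. Conclusion

We determined when greedy coordination can dispense with an ordering of its one-way links. The worst-case ratio is known exactly for submodular and 2nd-order submodular objectives. In general, it grows as $2^k$ with the order $k$, up to polynomial factors, until it reaches the centralized guarantee.

**Future work.** For $k\ge4$ and $\kappa>1-2^{2-k}$, we determine $\inf_n\alpha^\star(n,k,\kappa)$ only within a factor $O(k)$. Whether the constant $2^{2-k}$ in (4) is exact at those orders remains open, as does the corresponding law for sparse networks.

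## Appendix A: Proofs of Lemma 1 and Theorem 1

The halving step below is in the spirit of [15], [16]. That overlaps are submodular when $k=3$ is observed in [9], [13]. Splitting off a modular part to handle curvature follows [14].

*Proof of Lemma 1.* Deleting links can only increase the excess, so assume the network is a tournament. For $U\subseteq\mathcal N$, write

$$\mathrm{ex}(g,U)=\sum_{i\in U}g(i\mid\mathcal N_i\cap U)-g(U),\qquad\mathrm{ov}(g,U)=\sum_{i\in U}g(i)-g(U).$$

We prove (4) and (5) for every $U$, with $|U|$ in place of $n$, by induction on $k$ and then on $|U|$. The empty set is trivial.

Let $k=2$. Then (4) is submodularity. For (5), split $U$ into at most $\chi(|U|)$ acyclic parts. Each part $P$ contributes at most $\sum_{i\in P}g(i\mid\mathcal N_i\cap P)=g(P)\le g(U)$ to the sum of marginal gains.

Let $k\ge3$ and $v\in U$. Put $W=\mathcal N_v\cap U$. On subsets of $U\setminus\{v\}$, define

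$$g_0(X)=g(X\cup\{v\})-g(v),\qquad g_1(X)=g(v)-g(v\mid X).$$

There $g=g_0+g_1$. The function $g_0$ is $k$-alternating. Since $\Delta_Sg_1=-\Delta_{S\cup\{v\}}g$ for nonempty $S$, the function $g_1$ is $(k-1)$-alternating, and so it is submodular. With $X_i=\mathcal N_i\cap(U\setminus\{v\})$:

- If $i\in U\setminus(W\cup\{v\})$, then $i$ hears $v$, and $g(i\mid\mathcal N_i\cap U)=g_0(i\mid X_i)$.
- If $i\in W$, then $i$ does not hear $v$, and $g(i\mid\mathcal N_i\cap U)\le g_0(i\mid X_i)+g_1(i\mid\mathcal N_i\cap W)$.
- For $v$ itself, $g(v\mid W)=g(v)-g_1(W)$.

Summing, and subtracting $g(U)=g(v)+g_0(U\setminus\{v\})$, gives

$$\mathrm{ex}(g,U)\le\mathrm{ex}(g_0,U\setminus\{v\})+\mathrm{ex}(g_1,W). \tag{7}$$

For (4), let $I_{iv}=g(i)+g(v)-g(\{i,v\})$. This is symmetric in $i,v$ and equals $g_1(i)$. Each pair has exactly one link, so by averaging some $v\in U$ satisfies

$$\sum_{i\in W}I_{iv}\le\frac12\sum_{i\in U\setminus\{v\}}I_{iv}.$$

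For this $v$, induction gives $\mathrm{ex}(g_1,W)\le2^{3-k}\sum_{i\in W}I_{iv}\le2^{2-k}\sum_{i\in U\setminus\{v\}}I_{iv}$. Moreover,

$$\mathrm{ov}(g,U)=\mathrm{ov}(g_0,U\setminus\{v\})+\sum_{i\in U\setminus\{v\}}I_{iv}.$$

So (7) and the induction hypothesis for $g_0$ yield (4).

For (5), choose instead $v$ with $|W|\le|U|/2$, and let $c=\chi(2^{2-k}|U|)-1\ge0$. By (7) and induction,

$$\mathrm{ex}(g,U)\le c\,g_0(U\setminus\{v\})+c\,g_1(W)\le c\,g(U),$$

since $g_1(W)\le g(v)$. ∎

*Proof of Theorem 1.* Fix a step and drop the index $t$. Write $\mathcal O=\{o_i\}_{i\in\mathcal N}$ for the optimal actions. Let $m(X)=(1-\kappa)\sum_{v\in X}f(v)$ and $g=f-m$. By Definition 2, $g$ is non-decreasing, and so it is $k$-alternating. Therefore,

$$f(\mathcal O)\le m(\mathcal O)+g(\mathcal A)+\sum_ig(o_i\mid\mathcal A_{\mathcal N_i})=g(\mathcal A)+\sum_if(o_i\mid\mathcal A_{\mathcal N_i}). \tag{8}$$

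Let $\mathrm{reg}=\sum_i[r^{(i)}(o_i)-r^{(i)}(a_i)]$. Regard $g$ as a function on the agents, through their actions $a_i$. Since $\sum_if(a_i\mid\mathcal A_{\mathcal N_i})=f(\mathcal A)+\mathrm{ex}(g)$, (8) becomes

$$f(\mathcal O)\le f(\mathcal A)+g(\mathcal A)+\mathrm{ex}(g)+\mathrm{reg}.$$

Let $\mathrm{ov}=\sum_ig(a_i)-g(\mathcal A)=\sum_if(a_i)-f(\mathcal A)$. The definition of $g$ gives

$$g(\mathcal A)+(1-\kappa)\,\mathrm{ov}=\kappa f(\mathcal A),$$

and both terms on the left are non-negative. By (5), $g(\mathcal A)+\mathrm{ex}(g)\le\chi(2^{2-k}n)\,\kappa f(\mathcal A)$. If $\kappa<1$, then (4) also bounds this quantity by $\max\{1,2^{2-k}/(1-\kappa)\}\,\kappa f(\mathcal A)$. Hence

$$f(\mathcal O)\le(1+\kappa\rho)f(\mathcal A)+\mathrm{reg}.$$

Summing over $t$ and taking expectations proves (6).

On an arbitrary network, (8) still holds. For $k\ge3$, supermodularity of $f(a_i\mid\cdot)$ gives

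$$f(a_i\mid\mathcal A_{\mathcal N_i})\le f(a_i\mid\mathcal A_{\mathcal N_i\cup\mathcal M_i})+f(a_i)-f(a_i\mid\mathcal A_{\mathcal M_i}).$$

Now repeat the argument with the excess of the enlarged network. ∎

## Appendix B: From Set Functions to Hard Instances

Lemma 2 adapts the two-action instances of [6]. Lemma 3 is an online version of the tightness of the greedy bound [4].

**Lemma 2.** *Suppose a tournament and a $k$-alternating $g$ on $\mathcal N$ satisfy $g(i)\le1$ and $g(i\mid\mathcal N_i)\ge\beta>0$ for all $i$. Then*

$$\alpha^\star(n,k,\kappa)\le\frac{1-\kappa+\kappa\,g(\mathcal N)/n}{1-\kappa+\kappa\beta}.$$

*Proof.* Give each agent two actions $a_i,o_i$, and fix $0<w<1-\kappa+\kappa\beta$. At all steps, use

$$f(\{a_i\}_{i\in X}\cup\{o_i\}_{i\in Y})=\kappa g(X)+(1-\kappa)|X|+w|Y|.$$

This function is $k$-alternating. Its singleton values are at most $1$, and its curvature is at most $\kappa$.

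Whatever the others play, $a_i$ earns at least $1-\kappa+\kappa\beta$ by submodularity, while $o_i$ earns $w$. Agent $i$ has sublinear regret against $a_i$, so it plays $o_i$ only $o(T)$ times in expectation. Thus $\mathrm{ALG}_T/T\to\kappa g(\mathcal N)+(1-\kappa)n$, whereas $\mathrm{OPT}_T/T\ge nw$. The optimum never switches, so the right side of (3) is $o(T)$. Let $w$ increase to $1-\kappa+\kappa\beta$. ∎

**Lemma 3.** *For every $k\ge2$, $\inf_n\alpha^\star(n,k,\kappa)\le1/(1+\kappa)$.*

*Proof.* The case $\kappa=0$ is trivial, so fix $0<\varepsilon<\kappa$. Let $\mathcal N_i=\{1,\dots,i-1\}$. Action $a_i$ covers a private item of weight $1-\kappa$ and an item $q_i$ of weight $\kappa$. Action $o_i$ covers a private item of weight $1-\varepsilon$ and, if $i>1$, the item $q_{i-1}$. This coverage function has curvature at most $\kappa$. Halving it meets the scaling convention and changes no ratio.

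Before scaling, $a_i$ always earns $1$. Action $o_i$ earns $1-\varepsilon$ unless agent $i-1$ plays $o_{i-1}$. By induction on $i$, sublinear regret implies that $o_i$ is played $o(T)$ times in expectation. The ratio is therefore at most $n/[n(1-\varepsilon)+(n-1)\kappa]$. Let $\varepsilon\to0$ and $n\to\infty$. ∎

We build $g$ from a function on the cube. Write $D_v=-\partial/\partial x_v$ and $D_S=\prod_{v\in S}D_v$.

**Lemma 4.** *Let $U:[0,1]^{\mathcal N}\to\mathbb R$ be $C^k$, with $D_SU\ge0$ for all sets $S$ with $1\le|S|\le k$. Then $g(X)=U(0)-U(\mathbf 1_X)$ is $k$-alternating.*

*Proof.* $(-1)^{|S|+1}\Delta_Sg(X)$ is the integral of $D_SU$ over the face of the cube between $\mathbf 1_X$ and $\mathbf 1_{X\cup S}$. ∎

Both constructions below plant a perturbation for each neighborhood of a random tournament. They work because few perturbations are nonzero at any one point. Planting many prescribed values along a random set system goes back, for matroids, to [17]. Here the higher-order signs must be preserved as well.

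## Appendix C: Proof of Theorem 2

We show that the constant in (4) is exact for $k=2,3$.

**Lemma 5.** *Let $k\in\{2,3\}$ and $\eta>0$. With probability tending to $1$ as $n\to\infty$, a uniformly random tournament admits a $k$-alternating $g$ with*

$$g(i)\le1,\qquad g(i\mid\mathcal N_i)\ge2^{2-k}-\eta\quad\text{for all }i,\qquad g(\mathcal N)\le\eta n.$$

*Proof.* **Step 1: statistics.** Let $\sigma_{iv}=1$ if $v\in\mathcal N_i$, and $\sigma_{iv}=-1$ otherwise. For $Q\subseteq\mathcal N$, define

$$p_Q(x)=\frac1n\sum_vx_v\prod_{i\in Q}\sigma_{iv}.$$

Write $s=p_\emptyset$, $p_i=p_{\{i\}}$, and $p_{ij}=p_{\{i,j\}}$. Let $\nabla_v=nD_v$ and $\nabla_S=\prod_{v\in S}\nabla_v$. Then $\nabla_vp_Q=-\prod_{i\in Q}\sigma_{iv}$.

For nonempty $Q$, these products are independent uniform signs over $v\notin Q$. By Hoeffding's inequality and a union bound, with probability tending to $1$,

$$|p_Q(\mathbf 1)|\le n^{-1/3}\quad\text{whenever }1\le|Q|\le4. \tag{9}$$

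Fix such a tournament. For $i\in J\subseteq\mathcal N$, let

$$\ell_{i,J}=\Big(p_i^2+\sum_{j\in J\setminus\{i\}}p_{ij}^2\Big)^{1/2}.$$

**Step 2: a slow cutoff.** Fix $\lambda\ge1$, and let $h(z)=e^{-\lambda z}$. Below, $C$ denotes constants that depend only on $\lambda$, and $\varepsilon\in(0,1)$ is sufficiently small in terms of $\lambda$. Choose $\delta\in(0,1/4)$ and a smooth $\omega:[0,\infty)\to[0,1]$ with

$$\omega=0\text{ on }[0,\delta],\qquad\omega=1\text{ on }[1/4,\infty),\qquad|u\omega'(u)|+|u^2\omega''(u)|\le\varepsilon.$$

A smooth step in $\ln u$, stretched over a long enough interval, has these properties. Constants in $O(\cdot)$ may depend on $\lambda$ and $\omega$, but not on $n$, $x$, or the agents involved.

For $z=(z_1,\dots,z_d)\in[-1,1]^d$ with $d\le3$, define

$$B[z]=h(s)+\omega(\|z\|_2)\,\big[h(s+z_1+\dots+z_d)-h(s)\big].$$

The bracket has magnitude at most $C\|z\|_2$. So, in a first derivative of $B[z]$, the term that differentiates $\omega$ has magnitude at most $C\varepsilon$. Consequently, $B$ is $C$-Lipschitz in $z$. Also, for any signs $e,e'$,

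$$\nabla_vB[ep_i]\ge-C\varepsilon,\qquad\nabla_vB[ep_i,\,e'p_j,\,ee'p_{ij}]\ge-C\varepsilon. \tag{10}$$

Indeed, the other terms form a convex combination of $\nabla_vh(s)$ and $\nabla_vh(s+\sum_lz_l)$. Both are non-negative, because $h$ decreases and $-\nabla_v(s+\sum_lz_l)$ equals $1+e\sigma_{iv}$ or $(1+e\sigma_{iv})(1+e'\sigma_{jv})$.

**Step 3: corrections of size below $k$.** We define smooth functions $\psi_J$, indexed by sets of agents, and put

$$H_S=\sum_{J\subseteq S}\nabla_{S\setminus J}\psi_J.$$

They will satisfy:

- (P1) If $1\le|J|<k$, then $\psi_J=0$ wherever $\ell_{i,J}\le\delta^2$ for some $i\in J$.
- (P2) If $|J|=k-1$ and $v\notin J$, then $\nabla_vH_J\ge1/(2\lambda)$.

Set $\psi_\emptyset=(h(s)+e^{1-s})/\lambda$. Its second term supplies slack, since $\nabla_Se^{1-s}/\lambda\ge1/\lambda$ for every $S$.

For $k=2$, set $\psi_i=B[-p_i]-h(s)$. Then (P1) holds. Also $H_i=e^{1-s}/\lambda+B[-p_i]$, so (10) gives (P2).

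For $k=3$, set

$$\psi_i=h(s)\,\omega(|p_i|)\,(\cosh\lambda p_i-1).$$

For a pair $J=\{i,j\}$, let $z_1=\sigma_{ij}p_i$, $z_2=\sigma_{ji}p_j$, and $z_3=\sigma_{ij}\sigma_{ji}p_{ij}$. Define

$$E=B[z_1]+B[z_2]-h(s),\qquad F=B[z_1,z_2,z_3],$$

$$\Omega=\omega(\ell_{i,J}/\delta)\,\omega(\ell_{j,J}/\delta),\qquad\psi_J=\lambda\,\Omega\,(F-E).$$

This is symmetric in $i,j$, and (P1) holds. Since $\nabla_js=\nabla_jz_1=-1$,

$$\nabla_j\psi_i=\lambda(B[z_1]-h(s))+\xi_1,\qquad\xi_1=-h(s)\,\mathrm{sgn}(z_1)\,\omega'(|z_1|)\,(\cosh\lambda z_1-1).$$

The last factor vanishes to second order at $0$, so $|\nabla_v\xi_1|\le C\varepsilon$. The same holds for $\nabla_i\psi_j$, with $z_2$ and a remainder $\xi_2$. Therefore,

$$H_J=e^{1-s}/\lambda+\lambda\,[\Omega F+(1-\Omega)E]+\xi_1+\xi_2.$$

Applying $\nabla_v$ to the bracket produces three terms, each at least $-C\varepsilon$:

- The term $\Omega\nabla_vF$ is covered by (10).
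- The term $(1-\Omega)\nabla_vE$ matters only if $\Omega<1$. Then $|z_1|<\delta$ or $|z_2|<\delta$. So $E$ coincides locally with $B[z_2]$ or $B[z_1]$, and (10) applies.
- For the term $(F-E)\nabla_v\Omega$, note that $F=E$ when $z_1=z_3=0$ and when $z_2=z_3=0$. With $\ell=\min\{\ell_{i,J},\ell_{j,J}\}$, the Lipschitz bound gives $|F-E|\le C\ell$. Moreover, $|\nabla_v\Omega|\le C\varepsilon/\ell$, and $\nabla_v\Omega=0$ if $\ell=0$.

Thus $\nabla_vH_J\ge1/\lambda-C\varepsilon$, which proves (P2).

**Step 4: corrections of size $k$.** For $|S|=k$, set

$$\psi_S=M\prod_{v\in S}\omega(\ell_{v,S}/\delta^2).$$

We claim that $H_S\ge1/(2\lambda)$ everywhere, for a large constant $M$ independent of $n$.

Suppose $\ell_{v,S}<\delta^2$ for some $v\in S$. By (P1), every $\psi_J$ with $v\in J\subsetneq S$ vanishes locally. Then $H_S=\nabla_vH_{S\setminus\{v\}}+\psi_S$, and (P2) applies. Otherwise $\psi_S=M$, and the other terms of $H_S$ are bounded independently of $n$ and $M$. This proves the claim.

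**Step 5: assembly.** Define

$$U(x)=\sum_{|J|\le k}\psi_J(x)\prod_{i\in J}\frac{1-x_i}n.$$

We first show that, near any $x$, all but $O(1)$ summands vanish. Let $\tau=\delta^3/2$, and suppose $m$ sets $Q$ of size $1$ or $2$ have $|p_Q(x)|\ge\tau$. Add their sign vectors $(\prod_{i\in Q}\sigma_{iv})_v$, each multiplied by the sign of $p_Q(x)$, and take the inner product with $x$. Cauchy–Schwarz and (9) give

$$(m\tau)^2\le m+m^2n^{-1/3}.$$

Thus $m\le2/\tau^2$ for large $n$. If $J$ contains an agent $i$ outside all these $m$ sets, then $\ell_{i,J}<\sqrt3\,\tau<\delta^3$, and $\psi_J$ vanishes locally.

Now expand $\nabla_SU$ by the product rule, using $\nabla_i[(1-x_i)/n]=1$. Every term that retains a factor $(1-x_i)/n$ is $O(1/n)$. The other terms are exactly those of $H_S$. Hence

$$\nabla_SU=H_S+O(1/n)\quad\text{for }|S|\le k. \tag{11}$$

For large $n$, Step 4 gives $\nabla_SU>0$ when $|S|=k$.

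For $1\le|S|<k$, use downward induction. Since $\nabla_{S\cup\{v\}}U\ge0$, the function $\nabla_SU$ is non-increasing in each $x_v$ with $v\notin S$. It suffices to check the face where all these coordinates equal $1$. Near that face, (9) implies $U=\psi_\emptyset$ for large $n$, so $\nabla_SU>0$.

By Lemma 4, $g(X)=n[U(0)-U(\mathbf 1_X)]$ is $k$-alternating.

**Step 6: values.** By (11), $g(i\mid X)$ is within $O(1/n)$ of the average of $H_i$ on the edge from $\mathbf 1_X$ to $\mathbf 1_{X\cup\{i\}}$.

For $X=\emptyset$, we have $\psi_i=0$ on this edge, so $g(i)\le1+3/\lambda$ for large $n$.

For $X=\mathcal N_i$, we have $s-p_i\le2/n$ on the edge, and $p_i\ge1/4$ by (9). Thus $H_i\ge2^{2-k}h(s-p_i)$, and $g(i\mid\mathcal N_i)\ge2^{2-k}-O(1/n)$.

Finally, $U=\psi_\emptyset$ at $0$ and at $\mathbf 1$, so $g(\mathcal N)\le4n/\lambda$. Divide $g$ by $1+3/\lambda$. Taking $\lambda$ large, and then $n$ large, completes the proof. ∎

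*Proof of Theorem 2.* All lower bounds follow from Theorem 1. Lemma 3 gives the upper bound $1/(1+\kappa)$. For $k\in\{2,3\}$, Lemmas 2 and 5 with $\eta\to0$ give

$$\inf_n\alpha^\star(n,k,\kappa)\le\frac{1-\kappa}{1-\kappa+2^{2-k}\kappa}.$$

This equals $1-\kappa$ for $k=2$, and $(2-2\kappa)/(2-\kappa)$ for $k=3$. ∎

## Appendix D: Proof of Theorem 3

We need a perturbation that vanishes unless a set is biased toward an agent's neighborhood, and whose derivatives are controlled at all orders up to $k$. The next lemma supplies one of relative size about $2^{-k}$.

**Lemma 6.** *For an integer $K\ge2$, $y\ge0$, and $z>0$, let*

$$\Psi(y,z)=\begin{cases}\dfrac1z\Big(\dfrac{y-z}{2y}\Big)^K,&y>z,\\[1mm]0,&y\le z.\end{cases}$$

*Then $\Psi$ is $C^{K-1}$. For $m+j=r\le K-1$,*

$$(-\partial_y)^m(-\partial_z)^j\Psi\ge-\frac{r!}{(y+z)^{r+1}},$$

*and this derivative is zero when $y\le z$.*

*Proof.* Only the inequality for $y>z$ needs an argument. Let $W(w)=((1+w)/2)^K$. Inside the unit circle, $W(w)/[w(z+yw)]$ has residue $2^{-K}/z$ at $0$ and residue $-\Psi(y,z)$ at $-z/y$. Therefore,

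$$\Psi(y,z)=\frac{2^{-K}}z-\frac1{2\pi}\int_{-\pi}^{\pi}\frac{W(e^{\mathrm i\theta})}{z+ye^{\mathrm i\theta}}\,d\theta.$$

Apply $(-\partial_y)^m(-\partial_z)^j$. The first term contributes a non-negative quantity. The differentiated integrand has modulus $r!\,|W(e^{\mathrm i\theta})|/|z+ye^{\mathrm i\theta}|^{r+1}$. Now $|W(e^{\mathrm i\theta})|=|\cos(\theta/2)|^K$, and

$$|z+ye^{\mathrm i\theta}|\ge\big|\mathrm{Re}\,(ze^{-\mathrm i\theta/2}+ye^{\mathrm i\theta/2})\big|=(y+z)\,|\cos(\theta/2)|.$$

Since $K\ge r+1$, that modulus is at most $r!/(y+z)^{r+1}$. ∎

Let $L=\lceil16k^2\ln n\rceil$ and $\gamma=1+1/k$. For $x\in[0,1]^{\mathcal N}$, define

$$y_i(x)=\sum_{v\in\mathcal N_i}x_v,\qquad z_i(x)=L+1+\gamma\sum_{v\notin\mathcal N_i\cup\{i\}}x_v.$$

**Lemma 7.** *If $n\ge144k2^kL$, then with probability at least $1-1/n$ a uniformly random tournament has both of these properties:*

1. *$|\mathcal N_i|\ge n/4$ for all $i$.*
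2. *For every $x\in[0,1]^{\mathcal N}$, fewer than $L$ agents have $y_i(x)>z_i(x)$.*

*Proof.* By Hoeffding's inequality, property 1 fails with probability at most $ne^{-(n-3)/8}$.

Suppose $y_i(x)>z_i(x)$ for all $i$ in a set $I$ of size $L$. For $v\notin I$, let $Z_v=\sum_{i\in I}\zeta_{iv}$, where $\zeta_{iv}=1$ if $v\in\mathcal N_i$ and $\zeta_{iv}=-\gamma$ otherwise. Sum the $L$ inequalities. The links inside $I$ contribute at most $L^2/2$, so

$$\sum_{v\notin I}\max\{Z_v,0\}>L^2/2. \tag{12}$$

This event does not involve $x$.

For fixed $I$, the variables $\zeta_{iv}$ are independent, with mean $-1/(2k)$ and range of length at most $5/2$. With $u=1/(4k)$, Hoeffding's lemma gives

$$\mathbb Ee^{uZ_v}\le e^{L(-u/(2k)+u^2)}=e^{-L/(16k^2)}\le1/n.$$

Thus $\mathbb Ee^{u\max\{Z_v,0\}}\le1+1/n$. By Markov's inequality, (12) has probability at most $e\cdot e^{-L^2/(8k)}\le e\,n^{-4L}$. There are at most $n^L$ sets $I$. Since $n>1000$, the total failure probability is below $1/n$. ∎

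**Lemma 8.** *For $n$ as in Lemma 7, every tournament with properties 1 and 2 admits a $k$-alternating $g$ with*

$$g(i)\le1,\qquad g(i\mid\mathcal N_i)\ge\frac{2^{-k}}{144k}\quad\text{for all }i,\qquad g(\mathcal N)\le L.$$

*Proof.* Take $K=k+2$ in Lemma 6, and let $\psi=-\partial_z\Psi$. Then $\psi$ is $C^k$, and $\psi\ge\Psi/z\ge0$. Write $\psi_i=\psi(y_i,z_i)$, which does not depend on $x_i$. With $s=L+\sum_vx_v$, define

$$U(x)=\frac{9k}s+\sum_i(1-x_i)\,\psi_i\ \ge0.$$

On $\psi_i$, each $D_v$ with $v\ne i$ acts as $-\partial_y$ or $-\gamma\partial_z$. Also $\gamma^k<3$ and $y_i+z_i\ge s$. So, for $i\notin J$ and $|J|\le k$, Lemma 6 gives

$$D_J\psi_i\ge-\frac{3(|J|+1)!}{s^{|J|+2}},$$

and $D_J\psi_i=0$ unless $y_i>z_i$.

Let $|S|=r$ with $1\le r\le k$. By property 2 and $s\ge L$,

$$\begin{aligned}D_SU&=\frac{9k\,r!}{s^{r+1}}+\sum_{i\in S}D_{S\setminus\{i\}}\psi_i+\sum_{i\notin S}(1-x_i)D_S\psi_i\\&\ge\frac{r!}{s^{r+1}}\Big[9k-3r-\frac{3(r+1)L}s\Big]\ge0.\end{aligned}$$

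For $S=\{i\}$, keeping the middle term gives the stronger bound $D_iU\ge\psi_i$.

By Lemma 4, $g(X)=\frac{L^2}{9k}[U(0)-U(\mathbf 1_X)]$ is $k$-alternating. All $\psi_j$ vanish at $0$ and at each $\mathbf 1_{\{i\}}$. Hence $g(i)=L/(L+1)\le1$, and $g(\mathcal N)\le\frac{L^2}{9k}U(0)=L$.

On the edge from $\mathbf 1_{\mathcal N_i}$ to $\mathbf 1_{\mathcal N_i\cup\{i\}}$, we have $y_i=|\mathcal N_i|\ge n/4$ and $z_i=L+1$. Since $n\ge8K(L+1)$ and $(L+1)^2\le2L^2$,

$$\psi_i\ge\frac{2^{-K}}{(L+1)^2}\Big(1-\frac{4(L+1)}n\Big)^K\ge\frac{2^{-k}}{16L^2}.$$

Integrating $D_iU\ge\psi_i$ along this edge gives $g(i\mid\mathcal N_i)\ge2^{-k}/(144k)$. ∎

*Proof of Theorem 3.* The upper bound exceeds $1$ if $n<144k2^kL$. Otherwise, apply Lemma 2 to the function of Lemma 8, with $\beta=2^{-k}/(144k)$. Since $1-\kappa+\kappa\beta\ge\beta$, we obtain $\alpha^\star\le(1-\kappa+L/n)/\beta$, as claimed.

For the lower bound, Theorem 1 gives $\alpha^\star\ge1/(2\rho)$. Let $m=2^{2-k}n$. If $m<3$, then $\rho=1$ and we are done.

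Let $m\ge3$. Every tournament on $q$ vertices contains an acyclic subtournament on more than $\log_2q$ vertices [15]. Remove such parts until at most $\sqrt m$ vertices remain, and make these singletons. This shows

$$\chi(m)\le\frac{2m}{\log_2m}+\sqrt m\le\frac{4m}{\log_2m}.$$

Also $\ln n\le k-2+\log_2m\le k\log_2m$. Therefore,

$$\frac1\rho\ge\min\Big\{1,\ \max\Big\{\frac{2^k(1-\kappa)}4,\ \frac{2^k\ln n}{16kn}\Big\}\Big\}.$$

A maximum of two numbers is at least their average, which gives the lower bound. ∎
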